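# Short proofs for optimal importance sampling with overdamped Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages with respect to a Gibbs measure can be estimated by running the overdamped Langevin dynamics in a biased potential and reweighting the trajectory. Chak, Lelièvre, Stoltz and Vaes computed the derivative of the resulting asymptotic variance with respect to the bias, and determined the smallest attainable variance in dimension one. We give short proofs of both results under the original assumptions. Two applications of the Cauchy–Schwarz inequality enclose the perturbed variance between explicit quantities that agree to first order, so no perturbation analysis of the Poisson equation is needed. The same two inequalities identify the infimum of the variance in every dimension. They also show that, on the torus, every critical point of the variance averaged over a class of observables is a global minimizer.

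## 1 Introduction

### 1.1 Context

A basic task in statistical physics and Bayesian inference is to compute the average $I=\mu(f)$ of an observable $f$ under a probability measure

$$\mu=\frac{e^{-V}}{Z},\qquad Z=\int_{\mathbb D^d}e^{-V},$$

where $\mathbb D$ is $\mathbb R$ or $\mathbb T=\mathbb R/2\pi\mathbb Z$. When $V$ has several deep wells, the overdamped Langevin dynamics explores $\mu$ slowly. One remedy is to add a biasing potential $U$ and to simulate

$$dX_t=-\nabla(V+U)(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$

The invariant measure of this dynamics and the reweighted estimator of $I$ are

$$\mu_U=\frac{e^{-V-U}}{Z[U]},\qquad Z[U]=\int_{\mathbb D^d}e^{-V-U},\qquad \mu_U^T(f)=\frac{\int_0^T(fe^U)(X_t)\,dt}{\int_0^T(e^{U})(X_t)\,dt}.$$

Chak, Lelièvre, Stoltz and Vaes [6] studied the asymptotic variance $\sigma_f^2[U]$ of this estimator as a functional of $U$. Their theorem [6, Theorem 25] gives its derivative in any dimension and is the basis of their numerical method. Their other main result [6, Proposition 21] gives its infimum when $d=1$. All numbering and comparisons below refer to the July 2023 version of that paper.

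The tools we use are classical. Lemma 3 is a form of the Dirichlet and Thomson principles, familiar from electrical networks [7]. Variational formulas for asymptotic variances go back at least to Kipnis and Varadhan [14], and they are used in [1, 11] to compare samplers that share an invariant measure.

The closest precedent for our proof of the theorem lies in the study of the inverse conductivity problem. Kang, Seo and Sheen [13] and Ikehata [12] bounded the change of energy caused by a change of conductivity in terms of the unperturbed solution; see also [8, Section 2.2]. Inequality (9) below is a normalized, multiplicative form of their estimates. Finally, the link between optimal conductivities of given mass and optimal transport, which reappears in Section 3.3, is due to Bouchitté, Buttazzo and Seppecher [3, 4].

### 1.2 Our contributions

- We prove the derivative formula (Theorem 6) by inserting the unperturbed solution of the Poisson equation into two bounds for the perturbed variance. The proof in [6] introduces a linearized Poisson equation. It then shows that difference quotients converge to the solution of that equation, using a stability estimate and control of the Poincaré constant along the perturbation [6, Lemma 48]. None of these steps is needed here.

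- We prove the one-dimensional result (Proposition 5) with a single construction for $\mathbb R$ and $\mathbb T$. One algebraic identity replaces the regularized absolute value, the tuned cutoff and the two separate limiting arguments of [6].

- We deduce two statements that are not in [6]. Proposition 8 gives the infimum of the variance in any dimension. Corollary 11 answers the question on the optimality of free energy biasing raised in [6, Section 4.3].

No result of [6] is used in the proofs.

**Plan of the paper.** Section 2 fixes the setting and establishes the two bounds. The two results of [6] are proved in Sections 3.1 and 3.2, which are independent of each other. Sections 3.3 and 4 contain the extensions, and Section 5 concludes. Two routine facts are checked in Appendix A.

## 2 Background: two bounds on the asymptotic variance

### 2.1 Mathematical setting

We identify measures with their Lebesgue densities, and integrals are over $\mathbb D^d$ unless otherwise indicated. The space $H^1(\mu_U)$ consists of the functions in $L^2(\mu_U)$ whose weak gradient is in $L^2(\mu_U)^d$. The hypotheses are those of [6].

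**Assumption 1** (in force throughout). The functions $V$ and $f$ are smooth, $Z<\infty$, $f\in L^1(\mu)$, and $f$ is not constant.

We write $\mathfrak U_0$ for the set of potentials $U$ satisfying the next assumption.

**Assumption 2.**

- The function $U$ is smooth and $Z[U]<\infty$.
- There is $R[U]>0$ such that $R[U]\operatorname{Var}_{\mu_U}(\varphi)\leqslant\int|\nabla\varphi|^2\,d\mu_U$ for all $\varphi\in H^1(\mu_U)$.
- The function $(f-I)e^U$ belongs to $L^2(\mu_U)$.
- Equation (1) has a unique strong solution from every initial point.

If $U\in\mathfrak U_0$, then $C_c^\infty(\mathbb D^d)$ is dense in $H^1(\mu_U)$, and $U+C_c^\infty(\mathbb D^d)\subset\mathfrak U_0$. These standard facts, on which [6] also relies, are proved in Lemma 13.

### 2.2 Asymptotic variance

For $U\in\mathfrak U_0$, the asymptotic variance is the functional

$$\sigma_f^2[U]=\frac{2Z[U]^2}{Z^2}\int|\nabla\phi_U|^2\,d\mu_U, \tag{2}$$

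where $\phi_U\in H^1(\mu_U)$ is the distributional solution of the Poisson equation

$$-e^{V+U}\,\nabla\cdot\big(e^{-V-U}\nabla\phi_U\big)=(f-I)e^U,\qquad \mu_U(\phi_U)=0. \tag{3}$$

This is the definition in [6]. The name comes from the central limit theorem for $\mu_U^T(f)$ [5, 6], which plays no role in what follows.

It is convenient to set

$$\psi_U=\frac{Z[U]}{Z}\,\phi_U,\qquad \ell(\varphi)=\int\varphi\,(f-I)\,d\mu,\qquad E[U]=\frac12\sigma_f^2[U].$$

The formula for $\ell$ does not involve $U$. This linear form vanishes on constants, and it is continuous on $L^2(\mu_U)$ by the third item of Assumption 2. By density, the differential equation in (3) is therefore equivalent to

$$\int\nabla\psi_U\cdot\nabla\varphi\,d\mu_U=\ell(\varphi)\qquad\text{for all }\varphi\in H^1(\mu_U). \tag{4}$$

By the Poincaré inequality and the Riesz representation theorem, (4) has exactly one solution of mean zero. Taking $\varphi=\psi_U$ gives

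$$E[U]=\int|\nabla\psi_U|^2\,d\mu_U=\ell(\psi_U). \tag{5}$$

This number is positive, since otherwise (4) would force $f\equiv I$.

We call *flux* any locally integrable vector field $j$ such that $-\nabla\cdot j=(f-I)\mu$ in the sense of distributions. This notion does not involve $U$ either. By (4), the field $j_U:=\mu_U\nabla\psi_U$ is a flux for every $U\in\mathfrak U_0$.

**Lemma 3** (Dirichlet and Thomson bounds). *Let $U\in\mathfrak U_0$. For every $\varphi\in H^1(\mu_U)$ and every flux $j$,*

$$\ell(\varphi)^2\leqslant E[U]\int|\nabla\varphi|^2\,d\mu_U\qquad\text{and}\qquad E[U]\leqslant\int\frac{|j|^2}{\mu_U}. \tag{6}$$

*Proof.* The first bound is the Cauchy–Schwarz inequality applied to (4). For the second, we may assume that the right-hand side is finite. The identity $\ell(\varphi)=\int j\cdot\nabla\varphi$ then extends by density from $C_c^\infty(\mathbb D^d)$ to $H^1(\mu_U)$. Hence, by (5),

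$$E[U]=\int j\cdot\nabla\psi_U\leqslant\left(\int\frac{|j|^2}{\mu_U}\right)^{1/2}E[U]^{1/2}.\qquad\square$$

## 3 The asymptotic variance for a single observable

### 3.1 Optimal potential in dimension one

For a given flux $j$, the upper bound in (6) suggests taking $\mu_U$ proportional to $|j|$. We approximate this density by a compactly supported one and add a small multiple of $\mu$, as in the defensive mixtures of Hesterberg [9]. The corresponding potential is constant outside a compact set, so it has compact support once that constant is subtracted. The construction works in any dimension.

**Lemma 4.** *Suppose that $0\in\mathfrak U_0$. Let $j$ be a flux with $\int|j|^2/\mu<\infty$, and let $m=\int|j|$. For each $\varepsilon>0$ there is $U_\varepsilon\in C_c^\infty(\mathbb D^d)$ such that*

$$E[U_\varepsilon]\leqslant(m+2\varepsilon)(m+6\varepsilon).$$

*Moreover, $\mu_{U_\varepsilon}\to|j|/m$ in $L^1(\mathbb D^d)$ as $\varepsilon\to0$.*

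*Proof.* The function $a=|j|/\mu$ belongs to $L^2(\mu)$, and $\mu(a)=m$ is positive because $f$ is not constant. Choose a nonnegative $g\in C_c^\infty(\mathbb D^d)$ with $\|a-g\|_{L^2(\mu)}\leqslant\varepsilon$, and set

$$b=g+\varepsilon,\qquad U_\varepsilon=-\log(1+g/\varepsilon)\in C_c^\infty(\mathbb D^d).$$

Then $\mu_{U_\varepsilon}=b\mu/\mu(b)$ and $\|a-b\|_{L^2(\mu)}\leqslant2\varepsilon$, which gives the convergence in $L^1$. Since $b\geqslant\varepsilon$, Lemma 3 yields

$$E[U_\varepsilon]\leqslant\mu(b)\,\mu\!\left(\frac{a^2}{b}\right)=\mu(b)\,\mu\!\left(a+(a-b)+\frac{(a-b)^2}{b}\right)\leqslant(m+2\varepsilon)(m+2\varepsilon+4\varepsilon).\qquad\square$$

Now let $d=1$, and define $F(x)=\int_0^x(f-I)e^{-V}$, which is periodic when $\mathbb D=\mathbb T$. Let

$$A^*_{\mathbb R}=-\int_{-\infty}^0(f-I)e^{-V},\qquad A^*_{\mathbb T}=\sup\left\{A\in\mathbb R:\int_{\mathbb T}\operatorname{sgn}(F-A)\geqslant0\right\}.$$

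**Proposition 5** ([6, Proposition 21]). *If $d=1$ and $0\in\mathfrak U_0$, then*

$$\inf_{U\in\mathfrak U_0}\sigma_f^2[U]=\inf_{U\in C_c^\infty(\mathbb D)}\sigma_f^2[U]=\frac{2}{Z^2}\left(\int_{\mathbb D}|F-A^*_{\mathbb D}|\right)^2.$$

*Along a suitable minimizing sequence, $\mu_U$ converges in $L^1(\mathbb D)$ to $\mu_{U_*}$, where $U_*=-V-\log|F-A^*_{\mathbb D}|$.*

*Proof.* The fluxes are the functions $(A-F)/Z$ with $A\in\mathbb R$. Among them, $j_*=(A^*_{\mathbb D}-F)/Z$ has the smallest $L^1$ norm. On $\mathbb T$, this holds because $A^*_{\mathbb T}$ is a median of $F$. On $\mathbb R$, it holds because $F(x)\to A^*_{\mathbb R}$ as $x\to-\infty$, so that no other flux is integrable. As in [6], the Cauchy–Schwarz inequality now gives the lower bound: for every $U\in\mathfrak U_0$,

$$\left(\int|j_*|\right)^2\leqslant\left(\int|j_U|\right)^2\leqslant\int\frac{|j_U|^2}{\mu_U}=E[U]. \tag{7}$$

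Since $C_c^\infty(\mathbb D)\subset\mathfrak U_0$, the remaining claims follow from Lemma 4 applied to $j_*$, provided that $\int|j_*|^2/\mu<\infty$. This condition is clear on $\mathbb T$. On $\mathbb R$, inequality (7) with $U=0$ shows that $j_0$ is integrable. Hence $j_*=j_0$, and $\int|j_*|^2/\mu=E[0]<\infty$. $\square$

### 3.2 Functional derivative in any dimension

We now prove the main theorem.

**Theorem 6** ([6, Theorem 25]). *Let $U\in\mathfrak U_0$. For every $\delta U\in C_c^\infty(\mathbb D^d)$,*

$$\frac12\lim_{\varepsilon\to0}\frac{\sigma_f^2[U+\varepsilon\,\delta U]-\sigma_f^2[U]}{\varepsilon}=\frac{Z[U]^2}{Z^2}\int\delta U\left(|\nabla\phi_U|^2-\int|\nabla\phi_U|^2\,d\mu_U\right)d\mu_U. \tag{8}$$

*Proof.* By (5), $\nu_U:=|\nabla\psi_U|^2\mu_U/E[U]$ is a probability measure. Let $h\in C_c^\infty(\mathbb D^d)$. Since $\mu_{U+h}=e^{-h}\mu_U/\mu_U(e^{-h})$, we have $\psi_U\in H^1(\mu_{U+h})$ and

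$$\int|\nabla\psi_U|^2\,d\mu_{U+h}=E[U]\,\frac{\nu_U(e^{-h})}{\mu_U(e^{-h})},\qquad\int\frac{|j_U|^2}{\mu_{U+h}}=E[U]\,\mu_U(e^{-h})\,\nu_U(e^{h}).$$

Apply Lemma 3 to the potential $U+h$, with $\varphi=\psi_U$ and $j=j_U$. As $\ell(\psi_U)=E[U]$, we obtain

$$\frac{\mu_U(e^{-h})}{\nu_U(e^{-h})}\;\leqslant\;\frac{\sigma_f^2[U+h]}{\sigma_f^2[U]}\;\leqslant\;\mu_U(e^{-h})\,\nu_U(e^{h}). \tag{9}$$

Take $h=\varepsilon\,\delta U$. Because $\delta U$ is bounded, both outer terms equal

$$1+\varepsilon\big(\nu_U(\delta U)-\mu_U(\delta U)\big)+O(\varepsilon^2).$$

The left-hand side of (8) therefore exists and equals $E[U]\big(\nu_U(\delta U)-\mu_U(\delta U)\big)$, which is the right-hand side. $\square$

*Remark 7.* The proof of (9) applies to every bounded $h$ such that $U+h\in\mathfrak U_0$, and it gives an explicit remainder. Hoeffding's lemma states that $0\leqslant\log\pi(e^h)-\pi(h)\leqslant(\sup h-\inf h)^2/8$ for any probability measure $\pi$. Consequently,

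$$\left|\log\frac{\sigma_f^2[U+h]}{\sigma_f^2[U]}-\big(\nu_U(h)-\mu_U(h)\big)\right|\leqslant\frac{(\sup h-\inf h)^2}{4}.$$

The constant does not depend on $V$, $U$, $f$ or $d$.

### 3.3 The infimum in any dimension

Only the list of fluxes in the proof of Proposition 5 was specific to dimension one. In general, we can replace it by the duality between Lipschitz functions and Beckmann's minimal flows [2]. The outcome is the counterpart, for smooth biasing potentials, of the mass optimization formula of [3, 4].

**Proposition 8.** *Suppose that $0\in\mathfrak U_0$, and let*

$$K=\sup\big\{\ell(\varphi):\varphi\in H^1(\mu),\ |\nabla\varphi|\leqslant1\text{ almost everywhere}\big\}.$$

*Then*

$$\inf_{U\in\mathfrak U_0}\sigma_f^2[U]=\inf_{U\in C_c^\infty(\mathbb D^d)}\sigma_f^2[U]=2K^2.$$

*Proof.* **Lower bound.** Let $U\in\mathfrak U_0$, and let $\varphi$ be as in the definition of $K$. The truncations $\varphi_n=\max\{-n,\min\{\varphi,n\}\}$ belong to $H^1(\mu_U)$, so $\ell(\varphi_n)^2\leqslant E[U]$ by Lemma 3. Since $\varphi_n\to\varphi$ in $L^2(\mu)$, on which $\ell$ is continuous, we get $\ell(\varphi)^2\leqslant E[U]$. Thus $K^2\leqslant E[U]$.

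**Upper bound.** By the Poincaré inequality, $G=\{\nabla\varphi:\varphi\in H^1(\mu)\}$ is a closed subspace of $L^2(\mu)^d$. For each $w\in G^\perp$, the field $(\nabla\psi_0+w)\mu$ is a flux to which Lemma 4 applies. Hence

$$\inf_{U\in C_c^\infty(\mathbb D^d)}E[U]\leqslant B^2,\qquad B:=\inf_{w\in G^\perp}\int|\nabla\psi_0+w|\,d\mu.$$

The number $B$ is the distance from $\nabla\psi_0$ to the subspace $G^\perp$ in $L^1(\mu;\mathbb R^d)$. By the Hahn–Banach theorem, there is a measurable field $\xi$ such that

$$|\xi|\leqslant1,\qquad\int\xi\cdot\nabla\psi_0\,d\mu=B,\qquad\int\xi\cdot w\,d\mu=0\quad\text{for all }w\in G^\perp.$$

Being bounded, $\xi$ lies in $L^2(\mu)^d$, and hence in $G^{\perp\perp}=G$. Writing $\xi=\nabla\varphi$ and using (4), we conclude that $B=\ell(\varphi)\leqslant K$. $\square$

*Remark 9.* The Poincaré inequality implies that Lipschitz functions belong to $H^1(\mu)$. Thus $K$ is the Kantorovich–Rubinstein norm of $(f-I)\mu$, that is, the Wasserstein-1 distance between its positive and negative parts.

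**Example 10.** Let $V=0$ and $f(x)=\sin x_1+\sin x_2$ on $\mathbb T^2$. Then $\phi_0=f$ and $\sigma_f^2[0]=2$. The function

$$\varphi(x)=\frac{\arcsin(\sin x_1)+\arcsin(\sin x_2)}{\sqrt2}$$

gives $K\geqslant\ell(\varphi)=2\sqrt2/\pi$. On the square $[-\pi/2,\pi/2]^2$, define

$$j=\mu\,r\,(1,1),\qquad r(x)=\cos x_1+\cos x_2-|\sin(x_1-x_2)|\geqslant0.$$

This field satisfies $-\nabla\cdot j=f\mu$ and vanishes on the boundary of the square. The reflections $x_i\mapsto\pi-x_i$ preserve $f$, so they extend $j$ to a bounded flux on $\mathbb T^2$. Since $r$ has mean $2/\pi$ on the square, $\int|j|=2\sqrt2/\pi$. Lemma 4 and Proposition 8 then give

$$\inf_{U\in\mathfrak U_0}\frac{\sigma_f^2[U]}{\sigma_f^2[0]}=\frac{8}{\pi^2}\approx0.8106.$$

This agrees with the value $0.811$ computed numerically in [6, Table 4].

## 4 The asymptotic variance for a class of observables

Let $f_1,\dots,f_J$ satisfy Assumption 1, let $\lambda_1,\dots,\lambda_J>0$, and set $\sigma^2[U]=\sum_k\lambda_k\sigma^2_{f_k}[U]$. On the torus, every smooth $U$ satisfies Assumption 2. The functional $\sigma^2$ need not be convex there [6, Appendix C], but the lower bound in (9) is an adequate substitute for convexity.

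**Corollary 11.** *If $\mathbb D=\mathbb T$, every critical point of $\sigma^2$ in $C^\infty(\mathbb T^d)$ is a global minimizer.*

*Proof.* Let $U$ be a critical point, and let $\nu_k$ be the measure $\nu_U$ associated with $f_k$. The weights $p_k=\lambda_k\sigma_{f_k}^2[U]/\sigma^2[U]$ sum to one. By Theorem 6, criticality means that $\sum_kp_k\nu_k=\mu_U$. For every smooth $h$, inequality (9) and the convexity of $t\mapsto1/t$ give

$$\frac{\sigma^2[U+h]}{\sigma^2[U]}\geqslant\sum_kp_k\frac{\mu_U(e^{-h})}{\nu_k(e^{-h})}\geqslant\frac{\mu_U(e^{-h})}{\sum_kp_k\nu_k(e^{-h})}=1.\qquad\square$$

**Example 12** (Free energy biasing). On $\mathbb T$, consider the observables $e^V\sin(kx)$ and $e^V\cos(kx)$ for $1\leqslant k\leqslant n$, with equal weights within each pair. For $U=-V$, the solutions of (3) are $k^{-2}\sin(kx)$ and $k^{-2}\cos(kx)$. The weighted sum of their squared derivatives is constant, so $U=-V$ is a critical point, as observed in [6, Proposition 32]. Whether it is a minimizer was left open there. By Corollary 11, it is.

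## 5 Conclusions and perspectives

Once the Poisson equation is written in divergence form, its source term no longer depends on the bias. The solution for one biasing potential then supplies both a test function and a flux for any compactly supported perturbation of that potential. The two resulting bounds determine the derivative of the asymptotic variance, and optimizing them determines its infimum.

The argument relies on reversibility and on continuous time. For a discretized dynamics, the Dirichlet form depends on $U$ in a more complicated way, and it would be useful to know whether an analogue of (9) holds.

## Appendix A. Auxiliary results

**Lemma 13.** *Let $U\in\mathfrak U_0$. Then $C_c^\infty(\mathbb D^d)$ is dense in $H^1(\mu_U)$, and $U+h\in\mathfrak U_0$ for every $h\in C_c^\infty(\mathbb D^d)$.*

*Proof.* **Density.** On $\mathbb R^d$, choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin. For $\varphi\in H^1(\mu_U)$, dominated convergence gives $\chi(\cdot/n)\varphi\to\varphi$ in $H^1(\mu_U)$. On either domain, it therefore suffices to approximate compactly supported functions. Mollification does this, because $\mu_U$ is bounded above and below by positive constants on compact sets.

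**Perturbation.** Since $h$ is smooth and bounded, the first and third items of Assumption 2 are preserved, and $C^{-1}\mu_U\leqslant\mu_{U+h}\leqslant C\mu_U$ for some $C>0$. The argument of Holley and Stroock [10] gives the second item:

$$\operatorname{Var}_{\mu_{U+h}}(\varphi)\leqslant\int|\varphi-\mu_U(\varphi)|^2\,d\mu_{U+h}\leqslant\frac{C^2}{R[U]}\int|\nabla\varphi|^2\,d\mu_{U+h}.$$

For the last item, the drift $-\nabla(V+U+h)$ is locally Lipschitz. The perturbed equation thus has a strong solution up to an explosion time, unique both pathwise and in law. Since $\nabla h$ is bounded, Girsanov's theorem turns the solution of (1) into a weak solution of the perturbed equation on any interval $[0,T]$. The explosion time is therefore almost surely infinite. $\square$
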